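# Attainable accuracy of areal interpolation for count data when the model holds zone by zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Areal interpolation transfers a count from source zones to target zones with the help of an auxiliary count. In the Poisson point pattern model of Do, Thomas-Agnan and Vanhems, the two counts are linked on each zone by a Poisson regression, and a proportional allocation serves as the benchmark. We ask how much more accurate than this benchmark a method can be if the regression is exactly true on every Borel zone and nothing else is assumed about the dependence.

Take $q$ targets nested in $n$ sources, with $q>n\ge2$, and let $x$ and $y$ be the expected totals of the auxiliary and target variables. The benchmark error is always of order $y$. When the auxiliary count is independent of the target count on every zone, the smallest attainable error is $y\,x^{-q/(q-n)}$ up to logarithmic factors, as long as this quantity is large. When it is polynomially small, all target counts can be reconstructed exactly with overwhelming probability. The upper bounds hold for all regression coefficients. For many sources with small counts, we find the exact threshold for reconstruction.

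## 1 Introduction

Counts published on one system of zones often have to be transferred to another. The methods in use are mostly assessed empirically. Sadahiro (2000) and Do, Thomas-Agnan and Vanhems (2015), hereafter DTV, assess them in a stochastic model. DTV represent the target and auxiliary variables by point patterns. On any zone, the target count given the auxiliary count is Poisson, with a mean that is linear in the area and in the auxiliary count. They identify a best predictor, called composite, and show that a scaled Poisson regression approaches it.

This relation concerns one zone at a time, as does a regression on areal data. Requiring it on all zones means that no redrawing of boundaries can alter it. The optimality proof also uses the independence of target counts on disjoint zones, given the auxiliary pattern. For a single pattern such independence is automatic: by a theorem of Rényi (1967), Poisson counts on every zone force a Poisson process. This suggests the following question.

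*If the regression is exactly right on every zone, how much better than the composite predictor can a method be?*

Pairs of patterns are known to be less rigid than single ones, and we claim no novelty for non-uniqueness as such. Jacod (1975) found dependent Poisson processes with a Poisson sum, and Brown, Silverman and Milne (1981) constructed a class of dependent two-type processes. Holroyd, Lyons and Soo (2011) split a Poisson process deterministically into two Poisson processes. Their rule reads the entire superposition, and the joint law of the two counts on a zone is not prescribed. At second order, Huang (2026) shows that zonal correlations of stationary fields vanish for all connected zone shapes exactly when the real part of the cross-spectrum does. We know of no earlier result on how much predictive power can remain when the full joint law on every zone is prescribed.

Section 2 describes the model. Section 3 shows that the composite predictor has essentially the same error under every law that satisfies it. Section 4 gives a finite distance lower bound for all methods. Section 5 shows that this bound is sharp in two asymptotic frameworks, and ends with a toy example. The proofs are collected in the appendix.

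## 2 Count data and the zone by zone model

Let $\Omega$ be a bounded Borel region of the plane. A zone is any Borel subset $A$ of $\Omega$, and $|A|$ is its area. The auxiliary variable $X_A$ and the target variable $Y_A$ are the numbers of points in $A$ of two random patterns $Z_X$ and $Z_Y$, counted with multiplicity. The pattern $Z_X$ is a Poisson process with an integrable intensity.

Write $\mathcal P(\mu)$ for the Poisson law with mean $\mu$. The auxiliary information model (AIM) of DTV, with coefficients $\alpha,\beta\ge0$, states that

$$Y_A\mid X_A\ \sim\ \mathcal P(\alpha|A|+\beta X_A)\qquad\text{for every zone }A. \tag{1}$$

We put $x_A=\mathbb E X_A$, $y_A=\mathbb E Y_A$, $x=x_\Omega$ and $y=y_\Omega$.

Given the intensity and the coefficients, we call **version** of the model any joint law of $(Z_X,Z_Y)$ satisfying (1). In the **standard version**, each point of $Z_X$ carries an independent $\mathcal P(\beta)$ number of points of $Z_Y$, and an independent Poisson background of intensity $\alpha$ is added. Target counts on disjoint zones are then independent given $Z_X$, as in the computations of DTV.

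All versions give the same law to $(X_A,Y_A)$. When $\beta=0$, the auxiliary variable therefore looks useless in every version, since $X_A$ and $Y_A$ are independent for every $A$.

We use Rényi's theorem in the following form (Rényi 1967; Last and Penrose 2017, Chapter 6). *If $\Lambda$ is a finite non-atomic measure and a point pattern has a $\mathcal P(\Lambda(A))$ count on every Borel set $A$, then it is a Poisson process.* In particular, when $\beta=0$, the patterns $Z_X$, $Z_Y$ and their superposition are Poisson processes in every version.

## 3 Methods

### 3.1 Prediction techniques

The region is partitioned into $n$ sources $S$, and more finely into $q$ targets $T$ of positive area. For non-nested systems, the intersection zones play the role of targets. The data are

$$O=\big((X_T)_T,\ (Y_S)_S\big).$$

They leave $p=q-n$ target counts undetermined, and we assume $p\ge1$. A predictor $\hat Y=(\hat Y_T)$ is any function of $O$. It is pycnophylactic if it reproduces the source counts. The composite predictor is

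$$\hat Y^C_T=\frac{\alpha|T|+\beta X_T}{\alpha|S|+\beta X_S}\,Y_S,\qquad T\subset S,$$

with value $0$ if the denominator vanishes. It reduces to areal weighting when $\beta=0$ and to the dasymetric method when $\alpha=0$. In the standard version it equals $\mathbb E(Y_T\mid O)$.

### 3.2 Prediction error criteria

We use the regional error $\mathrm{Er}(\hat Y)=\sum_T\mathbb E(\hat Y_T-Y_T)^2$. Let

$$E_0=\sum_S\sum_{T\subset S}y_T\,(1-y_T/y_S).$$

**Lemma 3.1.** *Suppose that $y_S\ge1$ for every source. In every version,*

$$\Big|\sqrt{\mathrm{Er}(\hat Y^C)}-\sqrt{E_0}\Big|\le C_\beta\sqrt q,$$

*where $C_\beta$ depends only on $\beta$. If $\beta=0$, then $\mathrm{Er}(\hat Y^C)=E_0$.*

The benchmark is thus essentially common to all versions. We compare it with the **attainable error**

$$\mathrm{Er}^*=\inf_{\text{versions}}\ \inf_{\hat Y}\ \mathrm{Er}(\hat Y).$$

Here the predictor may depend on the version, as the composite predictor depends on $\alpha$ and $\beta$. In other words, $\mathrm{Er}^*$ is the largest lower bound on the error that can be deduced from (1).

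## 4 Limits on accuracy: finite distance assessment

Let $h(\mu)$ be the entropy of $\mathcal P(\mu)$, with natural logarithms, and define

$$\Gamma=\sum_T\big[h(x_T+y_T)-h(x_T)\big]-\sum_S h(y_S).$$

**Theorem 4.1.** *Let $\beta=0$. In every version, the conditional entropy of the target counts given $O$ is at least $\Gamma$. Moreover,*

$$\mathrm{Er}^*\ \ge\ \frac{p\,\sigma}{\pi}\big(e^{\Gamma/p-\sigma}-1\big)^2\qquad\text{for }0<\sigma<\Gamma/p. \tag{2}$$

The reason is that the sums $X_T+Y_T$ must be independent, and the data may have too little entropy to determine them. This uses only a small part of the constraints in (1). We shall see that it nevertheless gives the right answer.

## 5 Attainable accuracy: asymptotic assessment

### 5.1 Fixed zones and large counts

Fix the sources and targets, the coefficient $\beta\ge0$, a number $K>1$, and a probability density $\lambda$ on $\Omega$ that gives positive mass to each target. Let $Z_X$ have intensity $x\lambda$, and let $x\to\infty$. The coefficient $\alpha\ge0$ may vary, subject to

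$$x^{1/K}\le y=\alpha|\Omega|+\beta x\le x^K.$$

By Lemma 3.1, the composite error is of order $y$ in every version.

**Theorem 5.1.** *Let $n\ge2$, $\kappa=q/(q-n)$ and $\varepsilon>0$. There are constants $c,C>0$ such that the following statements hold for all large $x$.*

*(i) If $y\le x^{\kappa-\varepsilon}$, then $\mathrm{Er}^*\le\exp(-x^c)$.*

*(ii) In all cases, $\mathrm{Er}^*\le y\,x^{-\kappa}(\log x)^C$.*

*(iii) If $\beta=0$ and $y\ge Cx^\kappa$, then $\mathrm{Er}^*\ge c\,y\,x^{-\kappa}$.*

*The upper bounds are achieved by integer-valued pycnophylactic predictors.*

Since $\kappa>1$, part (i) covers the case where the two variables grow at the same rate. For any such zoning and any coefficients, there is then a version in which all target counts are recovered exactly, except with probability at most $\exp(-x^c)$.

Parts (ii) and (iii) describe a sparse auxiliary pattern. An auxiliary variable with $x$ expected points, independent of the target variable on every zone, can divide the error by $x^{q/(q-n)}$ and by no more, up to logarithms. The exponent is $2$ with two targets per source, and it tends to $1$ as the targets are refined.

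The construction weights the standard version by a few check sums, each tying one unknown count to the data. The idea is that of random binning (Slepian and Wolf 1973). The main work is to restore (1) exactly, on all zones at once, while keeping the probabilities nonnegative.

### 5.2 Many sources and small counts

We now let the number of sources grow while the expected counts per zone stay bounded, as in the asymptotic framework of DTV.

**Theorem 5.2.** *Let $\beta=0$, and let each of the $n$ sources contain $k\ge2$ targets. Suppose that $Z_X$ is homogeneous on each target, and that $x_T=x_0>0$ and $y_T=y_0>0$ for all $T$, with $x_0+y_0\le1$. Put*

$$\Gamma_0=k\big[h(x_0+y_0)-h(x_0)\big]-h(ky_0).$$

*For fixed $k,x_0,y_0$, there is $c>0$ such that for all large $n$:*

*(i) if $\Gamma_0<0$, then $\mathrm{Er}^*\le e^{-cn}$, and this is achieved in a version where $O$ has exactly its standard law;*

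*(ii) if $\Gamma_0>0$, then $\mathrm{Er}^*\ge cn$.*

For example, take $x_0=y_0=1/2$. Then $h(1)-h(1/2)\approx0.377$, while $h(2)\approx1.705$ and $h(5/2)\approx1.831$. With four targets per source, $\Gamma_0\approx-0.20$. The whole map can then be reconstructed with high probability, although areal weighting has error $3n/2$. With five targets per source, $\Gamma_0\approx0.06$, and every method in every version has an error of order at least $n$.

### 5.3 Toy example

A large gain does not require arithmetic dependence or several sources. Consider one source cut into two halves $T_1,T_2$. Let $\beta=0$, let $Z_X$ be homogeneous, and let each of the four counts $X_1,X_2,Y_1,Y_2$ on the halves have mean $\mu$. Areal weighting has error $\mu$.

**Proposition 5.3.** *For every $\varepsilon>0$ and all large $\mu$, there is a version in which the linear predictor $\hat Y_2=X_1$, $\hat Y_1=Y_S-X_1$ has error at most $\varepsilon\mu$.*

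In this version, $Y_2-\mu$ is close to $X_1-\mu$, and $Y_1-\mu$ is close to $-(X_2-\mu)$. The two cross-covariances cancel on every zone.

## 6 Conclusion

A Poisson regression that is exact on every zone fixes the accuracy of the composite predictor, but it does not make that predictor even approximately optimal. The optimality established by DTV rests on the independence between different zones. When $\beta=0$, pairs of zones are enough to restore it. Indeed, if $X_A$ and $Y_B$ are independent for all $A$ and $B$, the two patterns are independent, because a simple pattern is determined by its empty zones and the events $\{X_A=0\}$ are closed under intersection.

Our versions are built for the given zoning. They measure what the model permits, and we do not suggest that census data behave this way. We have not removed the logarithms in Theorem 5.1, found the rate for a single source, or proved a lower bound for $\beta>0$. The threshold of Theorem 5.2 for $x_0+y_0>1$ also remains open.

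## 7 Appendix

### 7.1 Proofs

Number the targets $T_1,\dots,T_q$, and write $X_j,Y_j,y_j$ for the quantities attached to $T_j$. Choose one reference target in each source, and let $I$ be the set of the other $p$ indices. The positive constants $c,C$ may change from line to line. The symbol $\asymp$ means equality up to such constants.

#### 7.1.1 Proof of Lemma 3.1

Put $\Lambda_A=\alpha|A|+\beta X_A$ and $R_A=Y_A-\Lambda_A$. The residual $R_A$ is additive in $A$, and (1) gives $\mathbb E R_A^2=y_A$. Residuals of disjoint zones are therefore orthogonal. With $w=y_T/y_S$, it follows that

$$\mathbb E(R_T-wR_S)^2=y_T(1-w).$$

Let $\hat w=\Lambda_T/\Lambda_S$, with $\hat w=w$ if $\Lambda_S=0$. Then

$$Y_T-\hat Y^C_T=R_T-\hat wR_S,\qquad y_S(\hat w-w)=(\Lambda_T-y_T)-\hat w(\Lambda_S-y_S).$$

The fourth central moment of $\mathcal P(\mu)$ is $\mu+3\mu^2$. Hence $\|\hat w-w\|_4\le C_\beta y_S^{-1/2}$ and $\|R_S\|_4\le C_\beta y_S^{1/2}$, so that $\|(\hat w-w)R_S\|_2\le C_\beta$. The triangle inequality gives the result. If $\beta=0$, then $\hat w=w$. ∎

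#### 7.1.2 Proof of Theorem 4.1

By Rényi's theorem, the sums $X_T+Y_T$ are independent Poisson variables. They are functions of $O$ and $(Y_j)_{j\in I}$. Writing $H$ for entropy, we get

$$\sum_T h(x_T+y_T)\le H(O)+H\big((Y_j)_{j\in I}\mid O\big).$$

Since $H(O)\le\sum_T h(x_T)+\sum_S h(y_S)$, the first claim follows.

Now fix a predictor and $t>0$. Given $O$, apply Gibbs' inequality to $Y_j$ and the law on $\mathbb Z$ proportional to $k\mapsto e^{-t(k-\hat Y_j)^2}$. This function is unimodal, so its sum is at most its maximum plus its integral, that is, $1+\sqrt{\pi/t}$. Summing over $j\in I$ gives

$$\Gamma\le t\,\mathrm{Er}(\hat Y)+p\log\big(1+\sqrt{\pi/t}\big).$$

The choice $t=\pi(e^{\Gamma/p-\sigma}-1)^{-2}$ yields (2). ∎

#### 7.1.3 Perturbations that no zone detects

Write $z=(U,V)\in\mathbb N^q\times\mathbb N^q$. Let $P_0$ be the law with independent coordinates $U_j\sim\mathcal P(\mu_1)$ and $V_j\sim\mathcal P(\mu_2)$. Like Holroyd, Lyons and Soo (2011), we perturb a product law within the kernel of the constraints.

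To a finitely supported complex function $\nu$ on $\mathbb N^{2q}$, associate the polynomial

$$\tilde\nu(u,v)=\sum_{U,V}\nu(U,V)\,u^Uv^V.$$

Convolution corresponds to multiplication of polynomials. We write $\|\cdot\|_1$ for the sum of the moduli of the coefficients, which is a submultiplicative norm.

Call $\nu$ **invisible** if $\tilde\nu(\mathbf 1+sa,\mathbf 1+ta)=0$ for all $a\in\mathbb R^q$ and $s,t\in\mathbb R$. Invisible functions have total mass zero, and they form a vector space closed under taking real parts. Every polynomial multiple of

$$g_{jk}(u,v)=(u_j-1)(v_k-1)-(u_k-1)(v_j-1)$$

defines an invisible function.

**Lemma 7.1.** *Let $\nu$ be real and invisible, with $P_0+\nu\ge0$, and let $B_j\subset T_j$ have positive area. Draw $(U,V)$ from $P_0+\nu$. Place $U_j$ points of a first type and $V_j$ points of a second type independently and uniformly in $B_j$. Then the joint law of the two counts on any zone is the same as for $\nu=0$.*

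*Proof.* For a zone $A$, put $a_j=|A\cap B_j|/|B_j|$. The generating function of the two counts at $(1+s,1+t)$ is

$$\mathbb E\prod_j(1+sa_j)^{U_j}(1+ta_j)^{V_j},$$

and $\nu$ contributes zero to it. ∎

#### 7.1.4 Two lemmas on frequencies

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a frequency $\xi=(\theta,\psi)\in\mathbb T^q\times\mathbb T^q$, put

$$\rho_1=\max_j|e^{\mathrm i\theta_j}-1|,\qquad \rho_2=\max_j|e^{\mathrm i\psi_j}-1|.$$

Given $\eta_1,\eta_2>0$, call $\xi$ **regular** if

$$|g_{jk}(e^{\mathrm i\theta},e^{\mathrm i\psi})|>\eta_1\rho_2+\eta_2\rho_1\quad\text{for some }j,k. \tag{3}$$

The first lemma shows that an oscillation at a regular frequency is extremely close to an invisible function.

**Lemma 7.2.** *Let $\mu_1\le\mu_2$, and let $r$ be an integer with $\log\mu_2\le r\le\mu_1^{1/4}$. Put $R=166qr$ and $\eta_l=20R/\sqrt{\mu_l}$ for $l=1,2$. If $\mu_1$ is large enough in terms of $q$, there is a finitely supported $f$, with $0\le f\le P_0$ and $\sum f\ge1-e^{-r}$, that has the following property. For every regular $\xi$, some invisible $\nu_\xi$ satisfies*

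$$|e^{-\mathrm i\xi\cdot z}f(z)-\nu_\xi(z)|\le e^{-2qr}P_0(z)\quad\text{for all }z.$$

*Proof.* In a coordinate of mean $\mu$, factor

$$\mathcal P(\mu)=\mathcal P(\mu-\mu/R)*\mathcal P(\mu/R^2)^{*R}.$$

Restrict each factor $\mathcal P(m)$ to $|k-m|\le4\sqrt{rm}$, without renormalizing. We have $m\ge16r$ for large $\mu_1$. The Poisson tail bound $2\exp(-t^2/(2(m+t)))$ then shows that each restriction removes mass at most $2e^{-4r}$.

Let $b_0$ and $b$ be the products, over the $2q$ coordinates, of the restricted large and small factors. Set $f=b_0*b^{*R}$. Then $0\le f\le P_0$, and the missing mass is at most $4q(R+1)e^{-4r}\le e^{-r}$.

Each factor of $b$ is unimodal, with mass at most $1$ and maximum at most $R/\sqrt\mu$. Its total variation is twice its maximum. Consequently,

$$\|(u_j-1)\tilde b\|_1\le\frac{\eta_1}{10},\qquad \|(v_k-1)\tilde b\|_1\le\frac{\eta_2}{10},\qquad \|(u_j-1)(v_k-1)\tilde b\|_1\le\frac{\eta_1\eta_2}{100}. \tag{4}$$

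Let $\zeta=e^{\mathrm i\xi}$, let $g=g_{jk}$ satisfy (3), and write $w=(u,v)$. With products and quotients of vectors taken coordinatewise, define

$$\tilde\nu_\xi(w)=\Big[1-\Big(1-\frac{g(w)}{g(\zeta)}\Big)^R\Big]\tilde f(w/\zeta).$$

This polynomial is a multiple of $g$, so $\nu_\xi$ is invisible. The substitution $w\mapsto\zeta w$ preserves the moduli of coefficients. Hence the values of $e^{-\mathrm i\xi\cdot z}f-\nu_\xi$ have the same moduli as the coefficients of

$$\tilde b_0\,(G\tilde b)^R,\qquad\text{where } G(w)=1-g(\zeta w)/g(\zeta). \tag{5}$$

Expand $g(\zeta w)-g(\zeta)$ around $w=\mathbf 1$. It has two terms linear in $u-\mathbf 1$, with coefficients of modulus at most $\rho_2$. It has two terms linear in $v-\mathbf 1$, with coefficients of modulus at most $\rho_1$. Its two mixed terms have coefficients of modulus $1$.

Since $|g(\zeta)|\le2\rho_1\rho_2$, condition (3) forces $\rho_1>\eta_1/2$, and hence $\eta_1\eta_2\le2|g(\zeta)|$. By (4),

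$$\|G\tilde b\|_1\le\frac{2}{|g(\zeta)|}\Big(\frac{\eta_1\rho_2+\eta_2\rho_1}{10}+\frac{\eta_1\eta_2}{100}\Big)\le0.24<e^{-1}.$$

All coefficients in (5) therefore have modulus at most $e^{-R}$.

They vanish unless each coordinate $k$ lies within $8\sqrt{r\mu}+R\le9\sqrt{r\mu}$ of its mean $\mu$. In that range, Stirling's bound gives

$$\mathcal P(\mu)(k)\ge\frac{e^{-(k-\mu)^2/\mu}}{e\sqrt k}\ge e^{-82r}.$$

Thus $P_0\ge e^{-164qr}$ there, and $e^{-R}\le e^{-2qr}P_0$. ∎

The second lemma shows that the frequencies we need are almost always regular. Its exponent $q$ is what produces $\kappa$.

**Lemma 7.3.** *Let $n\ge2$ and $0<\eta_1,\eta_2\le1$. Fix $\delta\in\mathbb T^q$ vanishing on the reference targets, and put $d=\max_j|e^{\mathrm i\delta_j}-1|$. Let $\theta\in\mathbb T^q$ and $\gamma\in\mathbb T^n$ be independent and uniform, and let $\psi_j=\gamma_S+\delta_j$ for $T_j\subset S$. Then*

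$$\mathbb P\big((\theta,\psi)\text{ is not regular}\big)\le C\log(e/\eta_1)\Big[\eta_1^q+\eta_2\min(1,\eta_2/d)^{q-1}\Big],$$

*where $C$ depends only on $q$, and the minimum is $1$ if $d=0$.*

*Proof.* Put $u=e^{\mathrm i\theta}$ and $v=e^{\mathrm i\psi}$. Fix $j$, condition on $\psi_j$, and let $\rho=|v_j-1|$, which is almost surely positive. Let $F_j$ be the event that the frequency is not regular and $\rho_2=\rho$. It suffices to bound $\mathbb P(F_j)$.

On $F_j$ we have $\rho\ge d/2$, by comparing each target with its reference target. Dividing the negation of (3) by $\rho$ also gives

$$\Big|u_k-1-\frac{(u_j-1)(v_k-1)}{v_j-1}\Big|\le\tau:=\eta_1+\frac{2\eta_2}{\rho}\qquad(k\ne j). \tag{6}$$

Suppose that $\tau\le1$. Given $\psi$ and $\theta_j$, these $q-1$ conditions are independent, and each has probability at most $C\tau$.

We gain one more factor $\tau$ as follows. Choose a target $T_l$ in a different source from $T_j$, and put

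$$w=1+\frac{(u_j-1)(v_l-1)}{v_j-1}.$$

Condition (6) for $k=l$ requires $\big||w|^2-1\big|\le3\tau$. Using $\bar a=1/a$ on the unit circle, we find

$$|w|^2-1=-\frac{(u_j-1)(u_j-v_j)(v_l-1)(v_l-v_j)}{u_jv_l(v_j-1)^2}.$$

The modulus of this expression is $s(u_j)s(v_l)$, where

$$s(a)=\frac{|a-1|\,|a-v_j|}{\rho}\ge\tfrac12\min\big(|a-1|,|a-v_j|\big).$$

For uniform $a$, we thus have $\mathbb P(s(a)\le t)\le Ct$. Given $\psi_j$, the points $u_j$ and $v_l$ are independent and uniform. So $s(u_j)s(v_l)\le3\tau$ has conditional probability at most $C\tau\log(e/\tau)$. This event depends only on $\psi$ and $\theta_j$.

Combining the two estimates gives, for every value of $\tau$,

$$\mathbb P(F_j\mid\psi_j)\le C\log(e/\eta_1)\big[\eta_1^q+\min(1,\eta_2/\rho)^q\big]\mathbf 1_{\{\rho\ge d/2\}}.$$

Finally, integrate over $\psi_j\in[-\pi,\pi]$, where $\rho\asymp|\psi_j|$. ∎

#### 7.1.5 Proof of Theorem 5.1

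For (iii), we use $h(\mu)=\frac12\log\mu+O(1)$ for $\mu\ge1$. When $y\ge x$, this gives

$$\Gamma=\frac q2\log\frac yx-\frac n2\log y+O(1)=\frac p2\log(yx^{-\kappa})+O(1).$$

Then (2) with $\sigma=1/2$ proves (iii). We turn to the upper bounds, and put $x_*=\min(x,y)$.

*Step 1: a homogeneous core.* Choose sets $B_j\subset T_j$ of positive area on which $\lambda$ is bounded away from zero. In the standard version, the background and the points of $Z_X$ carrying $0,1,2,\dots$ target points form independent Poisson processes.

By thinning, extract two patterns that are homogeneous on each $B_j$, with means $\mu_1$ and $\mu_2$ there. The first consists of points of $Z_X$ carrying no target point. The second is chosen as follows.

- (a) If $\alpha|\Omega|\ge y/2$, it consists of background points. We take $\mu_1=cx_*$ and $\mu_2=cy$.
- (b) Otherwise $\beta>0$ and $x\asymp y$. It then consists of points of $Z_X$ carrying exactly one target point, and we take $\mu_1=\mu_2=cx_*$.

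Call these two patterns the core, and let $\omega$ denote everything else. The core counts $z=(U,V)$ have law $P_0$, and the core is independent of $\omega$. It contributes $(U,V)$ to the count vectors $(X,Y)$ in case (a), and $(U+V,V)$ in case (b).

We keep the law of $\omega$. Given $\omega$, we shall draw $z$ from a law $P_0+\nu^\omega$ with $\nu^\omega$ invisible. By Lemma 7.1, every pair $(X_A,Y_A)$ keeps its law. By Rényi's theorem, $Z_X$ remains a Poisson process. The result is therefore a version.

*Step 2: check sums.* Take an integer $r$ with $\log y\le r\le x_*^{1/(8q)}$, and let $\eta_1,\eta_2,f$ be as in Lemma 7.2. Put

$$L=\lceil r\sqrt y\rceil,\qquad M=\min\big(3L,\ \lfloor x_*^{\kappa/2}r^{-q-3}\rfloor\big),\qquad N=qr(M-1).$$

Then $M\to\infty$. Since $\eta_1\asymp r/\sqrt{x_*}$ and $\kappa p=q$, we have

$$(2N+1)^p\eta_1^q\le Cr^{-2},\qquad\text{and hence}\qquad(2N+1)^p\le e^{qr/2}. \tag{7}$$

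For $j\in I$, define the check sum

$$\Phi_j=\frac{2\pi Y_j}{L}+\ell_j(O)\ \in\mathbb T,\qquad \ell_j(O)=\sum_k\theta^{(j)}_kX_k+\sum_S\gamma^{(j)}_SY_S .$$

For $m\in\{-N,\dots,N\}^I$, we can write $m\cdot\Phi$ as $\xi_m\cdot z$ plus a function of $\omega$. We claim that the coefficients of the forms $\ell_j$ can be chosen so that $\xi_m$ is regular for every $m\neq0$.

Choose these coefficients independently and uniformly in $\mathbb T$. For $m\ne0$, we then have $m\cdot\Phi=\theta\cdot X+\psi\cdot Y$, where $(\theta,\psi)$ is distributed as in Lemma 7.3 with $\delta_j=2\pi m_j/L$ for $j\in I$.

In case (a), $\xi_m=(\theta,\psi)$. In case (b), $\xi_m=(\theta,\theta+\psi)$, and we use the identity

$$g_{jk}(u,uv)=-u_ju_k\,g_{jk}(\bar u,v),$$

valid on the torus, together with $|u_jv_j-1|\le|u_j-1|+|v_j-1|$. Since $\eta_1=\eta_2$ in this case, if $\xi_m$ is not regular, then $(-\theta,\psi)$ is not regular for the thresholds $2\eta_1,2\eta_2$. The bound of Lemma 7.3 thus applies in both cases.

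We have $d\ge4\|m\|/L$, where $\|m\|$ is the sup-distance from $m$ to $L\mathbb Z^p$. Also $\eta_2L\le Cr^2$, and each residue class modulo $L$ contains at most $Cr^p$ of our vectors $m$. The series $\sum_{m\in\mathbb Z^p\setminus\{0\}}|m|^{-(q-1)}$ converges, because $q-1>p$. By (7) and a union bound, the probability that some $\xi_m$ with $m\ne0$ is not regular is at most

$$Cr\big[r^{-2}+r^p\,\eta_2\,r^{2(q-1)}\big]\le \frac Cr+\frac{Cr^{3q}}{\sqrt y}<1$$

for large $x$. This proves the claim, and we fix such coefficients.

*Step 3: the version.* Let $J$ be the multiple of

$$\Big(\frac{\sin(Mt/2)}{M\sin(t/2)}\Big)^{2qr}$$

that has mean $1$ on $\mathbb T$. It is a nonnegative trigonometric polynomial of degree $N$. Its Fourier coefficients have modulus at most $1$, so $J\le2N+1$. Moreover, $J(t)\le(2N+1)4^{-qr}$ for $2\pi/M\le|t|\le\pi$.

Given $\omega$, expand the weight

$$\Psi(z)=\prod_{j\in I}J(\Phi_j)=1+\sum_{m\ne0}c_m(\omega)e^{-\mathrm i\xi_m\cdot z},\qquad|c_m(\omega)|\le1,$$

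and define the invisible function

$$\nu^\omega=(1-e^{-r})\,\mathrm{Re}\sum_{m\ne0}c_m(\omega)\,\nu_{\xi_m}.$$

Lemma 7.2 and (7) give $|\nu^\omega-(1-e^{-r})(\Psi-1)f|\le e^{-r}P_0$. Since $\Psi\ge0$ and $0\le f\le P_0$, it follows that

$$0\le P_0+\nu^\omega\le(P_0-f)+2e^{-r}P_0+\Psi P_0. \tag{8}$$

By Step 1, we have constructed a version.

Represent each $\Phi_j$ in $[-\pi,\pi)$. If some $|\Phi_j|\ge2\pi/M$, then $\Psi\le(2N+1)^p4^{-qr}\le e^{-r}$. By (8), this event has probability at most $4e^{-r}$.

*Step 4: the predictor.* Each $Y_j$ has its standard law, for which $\log\mathbb E e^{t(Y_j-y_j)}\le Cyt^2$ when $|t|\le1$. Taking $t=\pm8/\sqrt y$ shows that

$$\mathbb P(|Y_j-y_j|>L/4)\le e^{-r},\qquad \mathbb E(Y_j-y_j)^4\le Cy^2.$$

For $j\in I$, let $\tilde Y_j$ be the unique real number in $[y_j-L/2,\,y_j+L/2)$ such that

$$2\pi\tilde Y_j/L+\ell_j(O)=0\quad\text{in }\mathbb T.$$

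Let $\hat Y_j$ be a nearest integer to $\tilde Y_j$. Predict the reference targets by subtraction from the source counts.

Outside an event of probability at most $Ce^{-r}$, we have $|Y_j-y_j|\le L/4$ and $|\Phi_j|<2\pi/M$ for all $j\in I$. Then $\tilde Y_j=Y_j-L\Phi_j/(2\pi)$. It follows that $|\hat Y_j-Y_j|\le2L/M$, and that $\hat Y_j=Y_j$ if $M=3L$. On the exceptional event, we use $|\hat Y_j-Y_j|\le L+|Y_j-y_j|$ and the Cauchy–Schwarz inequality. Altogether,

$$\mathrm{Er}(\hat Y)\le Cr^{2q+8}\,y\,x_*^{-\kappa}\,\mathbf 1_{\{M<3L\}}+Cr^2y\,e^{-r/2}. \tag{9}$$

Under the hypothesis of (i), $y\le x_*^{\kappa-\varepsilon'}$ with $\varepsilon'=\min(\varepsilon,\kappa-1)$. Take $r=\lfloor x^{c'}\rfloor$ with $c'>0$ small. Then $M=3L$, and (9) proves (i).

For (ii) with $y\ge x$, take $r=\lceil(K+2\kappa)\log x\rceil$ in (9). For $y<x$, part (ii) follows from (i) with $\varepsilon=\kappa-1$. ∎

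#### 7.1.6 Proof of Theorem 5.2

Part (ii) follows from (2), since $\Gamma=n\Gamma_0$ and $p=n(k-1)$. For (i), we use the classical extreme point argument for removing randomization (Dvoretzky, Wald and Wolfowitz 1951; Beck and Fiala 1981).

Apply Lemma 7.1 with $B_j=T_j$, $(U,V)=(X,Y)$, $\mu_1=x_0$ and $\mu_2=y_0$. Let $P_W,P_O$ be the laws of $W=X+Y$ and of $O$ under $P_0$. Their entropies satisfy $H_W-H_O=n\Gamma_0$. Put $\epsilon=|\Gamma_0|/3$ and

$$\mathcal W=\{w:P_W(w)\ge e^{-H_W-n\epsilon}\},$$

$$\mathcal A=\Big\{z:\ W\in\mathcal W,\ \ \textstyle\sum_jW_j\le2q,\ \ P_O(O)\le e^{-H_O+n\epsilon}\Big\}.$$

The set $\mathcal A$ is finite. Each of its three conditions concerns a sum of $n$ independent, identically distributed variables with some finite exponential moments. Chernoff's bound therefore gives $P_0(\mathcal A^c)\le e^{-cn}$.

The set $\mathcal W$ has at most $e^{H_W+n\epsilon}$ elements. Since $x_0+y_0\le1$, the function $P_W$ is nonincreasing in each coordinate, so $\mathcal W$ is closed under decreasing coordinates. For $z\in\mathcal A$, the polynomial $\prod_j(1+sa_j)^{U_j}(1+ta_j)^{V_j}$ thus involves only monomials

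$$a^ws^lt^{|w|-l},\qquad w\in\mathcal W,\quad 0\le l\le|w|\le2q,$$

where $|w|=\sum_jw_j$. Invisibility of a function supported on $\mathcal A$ is therefore expressed by at most $D=(2q+1)|\mathcal W|$ linear equations.

Consider the nonnegative measures $Q$ on $\mathcal A$ such that $Q-P_0\mathbf 1_{\mathcal A}$ is invisible and $Q$ has the same $O$-marginal as $P_0\mathbf 1_{\mathcal A}$. They form a nonempty polytope. Let $Q$ be one of its vertices.

If $O$ takes $N_O$ values on $\mathcal A$, then $Q$ has at most $N_O+D$ atoms, because a vertex has no more nonzero coordinates than there are equations. Each of the $N_O$ values carries at least one atom. So at most $D$ values carry more than one, and their total mass is at most

$$De^{-H_O+n\epsilon}\le(2q+1)e^{-n\epsilon}.$$

By Lemma 7.1 and Rényi's theorem, $Q+P_0\mathbf 1_{\mathcal A^c}$ defines a version, in which $O$ has its standard law. When the observed value of $O$ carries a single atom of $Q$, predict the target counts of that atom. Otherwise use areal weighting.

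This prediction is exact except with exponentially small probability. Its squared error is always at most $2Y_\Omega^2$, and $\mathbb E Y_\Omega^4\le Cn^4$. The Cauchy–Schwarz inequality completes the proof. ∎

#### 7.1.7 Proof of Proposition 5.3

Fix $t_0\in(0,1)$. For $0\le t\le t_0$, let $\varphi_t$ be the centered Gaussian density of $w=(a_1,a_2,b_1,b_2)$ with unit variances, $\mathrm{Cov}(a_1,b_2)=t$, $\mathrm{Cov}(a_2,b_1)=-t$, and other covariances zero. The identity of Plackett (1954) gives

$$\partial_t\varphi_t=\mathcal D\varphi_t,\qquad \mathcal D=\partial_{a_1}\partial_{b_2}-\partial_{a_2}\partial_{b_1}.$$

We first construct a smooth compactly supported function $Q$ such that $\varphi_0+\mathcal DQ>0$ and $\int Q$ is close to $t_0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a small $\delta>0$, put

$$t_{j+1}=\max\Big(0,\ t_j-\frac{\delta}{j+1}\Big),\qquad Q_j(w)=\chi(|w|^2-j)\int_{t_{j+1}}^{t_j}\varphi_t(w)\,dt,\qquad Q=\sum_{j\ge0}Q_j.$$

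The sum is finite, because the harmonic series diverges. On the shell $j\le|w|^2\le j+1$, it telescopes to give

$$\varphi_0+\mathcal DQ=\varphi_{t_{j+1}}+\mathcal DQ_j.$$

On this shell, $|\partial_t\log\varphi_t|\le C(j+1)$, and the second derivatives of $\chi(|w|^2-j)\varphi_t$ are at most $C(j+1)\varphi_t$ in modulus. Here $C$ depends only on $t_0$ and $\chi$. Hence, for small $\delta$,

$$|\mathcal DQ_j|\le C\delta e^{C\delta}\varphi_{t_{j+1}}\le\tfrac12\varphi_{t_{j+1}},$$

which proves positivity. As $\delta\to0$, $Q$ tends pointwise to $\int_0^{t_0}\varphi_t\,dt$, which dominates it. So $\int Q\to t_0$.

Now fix $\delta$. For $z\in\mathbb Z^4$, put $w=(z-\mu\mathbf 1)/\sqrt\mu$ and $Q^\mu(z)=\mu^{-1}Q(w)$. For large $\mu$, this function is supported in $\mathbb N^4$, and $\tilde\nu=g_{12}\tilde Q^\mu$ defines an invisible $\nu$. Take $\mu_1=\mu_2=\mu$. By Taylor's formula and the local limit theorem,

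$$P_0(z)+\nu(z)=\mu^{-2}\big(\varphi_0(w)+\mathcal DQ(w)+o(1)\big),$$

uniformly on the support of $\nu$. So $P_0+\nu\ge0$ for large $\mu$. Lemma 7.1, with $B_j=T_j$, and Rényi's theorem give a version.

In this version,

$$\mathrm{Cov}(X_1,Y_2)=\partial_{u_1}\partial_{v_2}\tilde\nu(\mathbf 1,\mathbf 1)=\sum_zQ^\mu(z)=\mu\Big(\int Q+o(1)\Big).$$

The error of the predictor is $2\,\mathbb E(Y_2-X_1)^2=4\mu\,(1-\int Q+o(1))$. It remains to take $t_0$ close to $1$ and $\delta$ small. ∎

## References

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1–8.

Brown, T. C., Silverman, B. W. and Milne, R. K. (1981). A class of two-type point processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 58, 299–308.

Do, V. H., Thomas-Agnan, C. and Vanhems, A. (2015). Accuracy of areal interpolation methods for count data. arXiv:1501.07506.

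Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics* 22, 1–21.

Holroyd, A. E., Lyons, R. and Soo, T. (2011). Poisson splitting by factors. *Annals of Probability* 39, 1938–1982.

Huang, X. (2026). A unified theory of scale. arXiv:2611.38433.

Jacod, J. (1975). Two dependent Poisson processes whose sum is still a Poisson process. *Journal of Applied Probability* 12, 170–172.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Rényi, A. (1967). Remarks on the Poisson process. *Studia Scientiarum Mathematicarum Hungarica* 2, 119–123.

Sadahiro, Y. (2000). Accuracy of count data transferred through the areal weighting interpolation method. *International Journal of Geographical Information Science* 14, 25–50.

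Slepian, D. and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory* 19, 471–480.
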